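# Distortion risk measure of convex losses under moment ambiguity: hidden convexity and its failure under symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case distortion risk measure (DRM) of a loss that is jointly convex in a decision and a random vector whose mean and covariance are known. For every distortion function with finite univariate mean–variance bounds, we prove that this worst case is convex in the decision. The explanation known for linear losses, replacing the distortion by its convex envelope, does not apply: for each nonconvex distortion in this class, it changes the value for some convex loss. If the random vector is also known to be symmetrical, convexity holds for all jointly convex losses if and only if the distortion is convex. The same division governs computation. For a fixed distortion and normalized piecewise linear losses on a polytope, the robust problem can be solved to any fixed additive accuracy in randomized polynomial time. Under symmetry this remains true for convex distortions, while for every other distortion in the class some fixed accuracy is NP-hard.

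*Keywords:* Risk analysis; Distortion function; Moment uncertainty; Hidden convexity; Robust optimization

## 1. Introduction

Many risk criteria in everyday use are not convex. Examples are value-at-risk (VaR), range value-at-risk (RVaR), GlueVaR and the inverse-S probability weightings of behavioral decision theory. Minimizing such a criterion under a known distribution is in general a nonconvex problem. When only two moments are known, however, Shao & Zhang (2023) show that the worst-case DRM of a portfolio is its mean plus a multiple of its standard deviation, which is convex in the portfolio weights. They also motivate their work by a manufacturer who depends on several suppliers with correlated lead times. That manufacturer waits for the last delivery, so the loss is a maximum, to which the portfolio formula does not apply. Inventory costs and recourse costs are nonlinear in the same way.

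This paper asks how much of the tractability survives for such losses. We consider

$$\inf_{w\in\mathcal W}\ \sup_{X\in\mathcal P}\ M_\phi\big(g(w,X)\big),\tag{1}$$

where $M_\phi$ is the DRM with distortion function $\phi$ and $g$ is jointly convex. The set $\mathcal P$ consists of the random vectors with a given mean and covariance, with or without symmetry.

Earlier work on nonconvex distortions relies largely on the convex envelope of $\phi$, an idea going back to Moriguti (1953). For linear losses, the bounds of El Ghaoui et al. (2003) and Li (2018) were extended in this way by Shao & Zhang (2023). Pesenti et al. (2025) give general conditions under which the envelope preserves the worst case, and Cai et al. (2025) treat losses that are concave in the random vector. More recently, Zhao et al. (2026) and Liu et al. (2026) study shape information, and Gao et al. (2026) develop a variational theory for convex distortions. Li et al. (2026) allow nonlinear losses of one scalar risk, with weights attached to the quantiles of that risk.

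For the single distortion that defines VaR, problem (1) is related to joint chance constraints. Zymler et al. (2013) give a biconvex reformulation under mean–covariance information. Convex cases are identified by Hanasusanto et al. (2017) for homogeneous dispersion measures, by Xie & Ahmed (2018a,b) for special moment structures and two-sided constraints, and by Shen & Jiang (2021) for Wasserstein balls. A result for one quantile does not extend to a DRM by integration, because in (1) a single distribution has to serve all quantiles at once.

We settle the convexity of (1) for all distortions whose univariate extreme-case values are finite. There are three contributions.

1. Without symmetry, the objective in (1) is convex for **every** such distortion and every jointly convex loss (Theorem 2.1). This holds although the envelope identity fails for every nonconvex distortion (Proposition 2.3).
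2. With symmetry, the objective is convex for all jointly convex losses **if and only if** the distortion is convex (Theorem 2.2).
3. For normalized piecewise linear losses, each fixed distortion admits a randomized polynomial-time approximation scheme without symmetry. With symmetry, convex distortions admit such a scheme, and every other distortion is NP-hard to approximate within some constant (Theorem 3.1).

Section 2 contains the structural results. Section 3 discusses computation and applications, and Section 4 concludes. The longer technical arguments are in the Appendices.

## 2. Main results

Only the laws of random variables matter, so we use independent randomization freely. We write $|\cdot|$ for the Euclidean norm, $F_Y$ for the distribution function of $Y$, and $q_Y(u)=\inf\{y:F_Y(y)>u\}$ for $u\in[0,1)$. Thus $q_Y(0)=\operatorname{ess\,inf}Y$ and

$$q_Y(u)\ge t\iff \mathbb P(Y\ge t)\ge 1-u.\tag{2}$$

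A *rank* of $Y$ is a uniform variable $U$ on $(0,1)$ with $Y=q_Y(U)$ almost surely.

**Definition 1** (Distortion risk measure). A distortion function is a nondecreasing map $\phi:[0,1]\to[0,1]$ that is continuous at $0$ and $1$, with $\phi(0)=0$ and $\phi(1)=1$. Its DRM is

$$M_\phi(Y)=\int_0^\infty\big(1-\phi(F_Y(y))\big)\,dy-\int_{-\infty}^0\phi(F_Y(y))\,dy .$$

Let $\phi_*$ be the greatest convex minorant and $\phi^*$ the least concave majorant of $\phi$. We denote by $\mathcal D_2$ the set of distortion functions whose envelopes have right derivatives $\phi_*',\phi^{*\prime}\in L^2(0,1)$.

These are the distortions for which the extreme-case values $\mu+\sigma\|\phi_*'-1\|_2$ and $\mu-\sigma\|\phi^{*\prime}-1\|_2$ are finite. Jumps are allowed. For $\phi\in\mathcal D_2$, the Cauchy–Schwarz inequality gives

$$\phi(u)\le\phi^*(u)=o(\sqrt u)\qquad(u\downarrow0).\tag{3}$$

Moreover, $M_\phi(Y)\in(-\infty,\infty]$ whenever the negative part of $Y$ is in $L^2$. If $Y\in L^2$ has rank $U$, then

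$$M_\phi(Y)=\mathbb E[\phi_*'(U)Y]-\int_{\mathbb R}(\phi-\phi_*)(F_Y(y))\,dy.\tag{4}$$

**Definition 2.** For $\mu\in\mathbb R^n$ and $\Sigma\succeq0$, let $\mathcal P(\mu,\Sigma)$ be the set of random vectors with mean $\mu$ and covariance $\Sigma$. Let $\mathcal P_S(\mu,\Sigma)$ be the subset for which $X-\mu$ and $\mu-X$ have the same law. Let $\mathcal P_\le(\mu,\Sigma)$ be the set with mean $\mu$ and covariance $\preceq\Sigma$.

A *convex loss* is a jointly convex function $g:\mathcal O\times\mathbb R^n\to\mathbb R$, where $\mathcal O\subseteq\mathbb R^d$ is open and convex. We put

$$R_\phi(w)=\sup_{X\in\mathcal P(\mu,\Sigma)}M_\phi(g(w,X)),\qquad R^S_\phi(w)=\sup_{X\in\mathcal P_S(\mu,\Sigma)}M_\phi(g(w,X)).$$

We prove that $R_\phi$ is convex in three steps: for the lowest quantile, for finite combinations of quantiles, and for general distortions.

### 2.1. DRM with all weight on the lowest quantile

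Define

$$e(w;\mu,\Sigma)=\sup_{X\in\mathcal P_\le(\mu,\Sigma)}\operatorname{ess\,inf}g(w,X).$$

This number lies between $g(w,\mu)$ and the maximum of $g(w,\cdot)$ on the ball $|x-\mu|^2\le\operatorname{tr}\Sigma$. By Lemma A.1 the supremum is attained.

Let $a_i^\top x+b_i(w)$, $i\in I$, be all the supporting affine functions of $g$, and let $\Delta$ be the set of finitely supported probability vectors on $I$. For $A\succ0$ put

$$d_{ij}(A)=\sqrt{a_i^\top A^{-1}a_i}\,\sqrt{a_j^\top A^{-1}a_j}-a_i^\top A^{-1}a_j .$$

**Proposition 2.1** (Worst-case essential infimum). *For every convex loss,*

$$e(w;\mu,\Sigma)=\inf_{\substack{A\succ0\\ \operatorname{tr}A\Sigma\le1}}\ \sup_{y\in\Delta}\Big\{\sum_i y_i\big(a_i^\top\mu+b_i(w)\big)+\Big(\sum_{i,j}y_iy_jd_{ij}(A)\Big)^{1/2}\Big\}.\tag{5}$$

*The expression in braces is jointly convex in $(w,A)$. Hence $e(\cdot\,;\mu,\Sigma)$ is convex.*

The first two steps of the proof use the quadratic certificates familiar from multivariate Chebyshev inequalities (Marshall & Olkin, 1960; Vandenberghe et al., 2007). Convexity appears once the center of the certificate is eliminated.

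**Proof.** Translate so that $\mu=0$. Fix $w$, and write $f=g(w,\cdot)$, $b_i=b_i(w)$ and $e=e(w;0,\Sigma)$.

*Step 1: reduction to one quadratic constraint.* Let

$$e_A(f)=\sup\{\operatorname{ess\,inf}f(X):\ \mathbb EX=0,\ \mathbb E[X^\top AX]\le1\}.$$

Clearly $e\le e_A(f)$ when $\operatorname{tr}A\Sigma\le1$. Take $t>e$. Let $C$ be the set of symmetric matrices $S$ such that $S\succeq\mathbb E[XX^\top]$ for some centered $X$ with $f(X)\ge t$ almost surely. This set is convex by mixing and closed by Lemma A.1, and $\Sigma\notin C$.

If $C$ is empty, then $e_A(f)\le t$ for every $A$. Otherwise strict separation gives a symmetric $A$ with $\operatorname{tr}A\Sigma<\inf_{S\in C}\operatorname{tr}AS$. Since $C$ is upward closed, $A\succeq0$. After adding a small multiple of the identity and rescaling, we have $A\succ0$ and $\operatorname{tr}A\Sigma\le1<\inf_C\operatorname{tr}AS$. Thus $e_A(f)\le t$. It follows that $e=\inf_Ae_A(f)$.

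*Step 2: evaluation of $e_A(f)$.* By a linear change of coordinates we may take $A$ to be the identity. Richter's (1957) theorem states that a law carried by a Borel set can be replaced by a finitely supported law on that set, preserving any finite list of integrable moments. Hence $e_A(f)=\sup_Ee_A(f_E)$, where $E\subset I$ is finite and $f_E(x)=\max_{i\in E}(a_i^\top x+b_i)$.

Let $B_c$ be the closed ball with center $c$ and radius $\sqrt{1+|c|^2}$. We claim that

$$e_A(f_E)=\inf_c\max_{B_c}f_E=\inf_c\max_{i\in E}\Big\{b_i+a_i^\top c+|a_i|\sqrt{1+|c|^2}\Big\}.\tag{6}$$

An admissible $X$ has $\mathbb E|X-c|^2\le1+|c|^2$, so it lies in $B_c$ with positive probability. This proves "$\le$".

For the converse, take $t>e_A(f_E)$ and set

$$v(m)=\inf\{\mathbb E|X|^2:\ \mathbb EX=m,\ f_E(X)\ge t\text{ a.s.}\}\in[0,\infty].$$

The function $v$ is convex. By Lemma A.1 it is lower semicontinuous and $v(0)>1$. It therefore has an affine minorant $2c^\top m+\beta$ with $\beta>1$. Taking $X$ constant shows that $f_E(x)\ge t$ implies $|x|^2>2c^\top x+1$, that is, $x\notin B_c$. This proves (6).

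Now write the maximum over $i$ as a maximum over probability vectors $y$ on $E$. The simplex is compact, and the expression is linear in $y$ and convex in $c$, so the minimax theorem applies. For $\bar a=\sum y_ia_i$ and $N=\sum y_i|a_i|\ge|\bar a|$,

$$\inf_c\Big\{\bar a^\top c+N\sqrt{1+|c|^2}\Big\}=\sqrt{N^2-|\bar a|^2}=\Big(\sum_{i,j}y_iy_j\big(|a_i||a_j|-a_i^\top a_j\big)\Big)^{1/2}.$$

Returning to the original coordinates gives (5).

*Step 3: convexity.* For unit vectors $a,a',z$,

$$-2(a^\top z)(a'^\top z)=\tfrac12\big((a-a')^\top z\big)^2-\tfrac12\big((a+a')^\top z\big)^2\le1-a^\top a'.$$

If $a\ne a'$, equality holds for $z$ parallel to $a-a'$. By homogeneity and a change of coordinates,

$$\sqrt{d_{ij}(A)}=\sup_{z\ne0}\ \big(-2(a_i^\top z)(a_j^\top z)\big)_+^{1/2}\,(z^\top Az)^{-1/2}.$$

Each function under the supremum is convex in $A$. The square root in (5) is therefore the Euclidean norm of a vector of nonnegative convex functions of $A$, so it is convex. The remaining term is affine in $w$. Taking a supremum over $y$ and then minimizing over the convex set of matrices $A$ preserves convexity. □

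**Remark 1.** Separate convexity is not enough for Proposition 2.1. For $g(w,x)=|x|+wx$ with $|w|<1$, Steps 1 and 2 give $e(w;0,1)=\sqrt{1-w^2}$.

### 2.2. DRM with general distortion functions

For $0\le u_1<\dots<u_k<1$ and $c_j>0$, let

$$T(Y)=\sum_{j=1}^kc_j\,q_Y(u_j),\qquad R_T(w)=\sup_{X\in\mathcal P_\le(\mu,\Sigma)}T(g(w,X)).$$

The envelope method concentrates a block of quantiles at its conditional mean (see Pesenti et al., 2025). For a convex loss, concentrating the random vector in this way can lower the loss. We instead keep both conditional moments of each block and optimize the law inside it.

**Proposition 2.2** (Finitely many quantiles). *For every convex loss, $R_T$ is finite and convex.*

**Proof.** By Chebyshev's inequality, each $q_{g(w,X)}(u_j)$ is bounded above, uniformly in $X\in\mathcal P_\le(\mu,\Sigma)$ and locally uniformly in $w$. The constant vector $X=\mu$ bounds $R_T$ below. Along nearly optimal sequences, all $k$ quantiles are therefore bounded. Lemma A.1 and (2) now show that the supremum is attained and that $R_T$ is upper semicontinuous.

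Fix $w_0$, a maximizer $X$, and $Y=g(w_0,X)$. Let $s_1<\dots<s_m$ be the *distinct* values among the $q_Y(u_j)$, and write $q_Y(u_j)=s_{l(j)}$. Put $s_{m+1}=\infty$ and

$$B_l=\{s_l\le Y<s_{l+1}\},\qquad l=1,\dots,m.$$

Each $B_l$ has positive probability by the definition of $q_Y$. By (2),

$$\mathbb P\big(B_{l(j)}\cup\dots\cup B_m\big)\ge1-u_j.\tag{7}$$

Let $\mu_l$ and $\Sigma_l$ be the mean and covariance of $X$ given $B_l$, and set $e_l(w)=e(w;\mu_l,\Sigma_l)$. By Proposition 2.1 these functions are finite and convex, hence continuous. Replacing the conditional law on $B_l$ by any law from $\mathcal P_\le(\mu_l,\Sigma_l)$ keeps the whole vector in $\mathcal P_\le(\mu,\Sigma)$.

We claim that $e_l(w_0)=s_l$. The conditional law of $X$ shows that $e_l(w_0)\ge s_l$. Suppose the inequality is strict, and replace that conditional law by one attaining $e_l(w_0)$. By (2) and (7), none of the $k$ quantiles decreases. Those with $l(j)=l$ rise to at least $\min\{e_l(w_0),s_{l+1}\}>s_l$. This contradicts the optimality of $X$.

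Consequently $e_1(w)<\dots<e_m(w)$ for all $w$ near $w_0$. For such a $w$, replace the conditional law on every $B_l$ by one attaining $e_l(w)$. Then (2) and (7) give

$$R_T(w)\ge\sum_jc_j\,e_{l(j)}(w),\qquad\text{with equality at }w=w_0.\tag{8}$$

Thus $R_T$ is touched from below, near every point, by a convex function.

Restrict $R_T$ to a segment and subtract its chord. If the difference were positive somewhere, upper semicontinuity would give a leftmost maximizer, which lies in the interior. The convex minorant from (8), minus the chord, would have a local maximum there, and so would be locally constant. Points slightly further left would then also be maximizers. This contradiction proves convexity. □

**Theorem 2.1** (Convexity of the worst-case DRM under $\mathcal P(\mu,\Sigma)$). *For every $\phi\in\mathcal D_2$, every convex loss and every $(\mu,\Sigma)$, the function $R_\phi:\mathcal O\to(-\infty,\infty]$ is convex.*

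**Proof.** Choose nested finite partitions of $[0,1]$ whose union is dense and contains every discontinuity of $\phi$. For the $m$th partition $0=u_1<\dots<u_{k+1}=1$, put $c_j=\phi(u_{j+1})-\phi(u_j)$ and

$$\phi_m(u)=\sum_jc_j1_{\{u>u_j\}},\qquad T_m(Y)=\sum_{j:\,c_j>0}c_jq_Y(u_j).$$

Then $T_m$ is given by the integral in Definition 1 with $\phi_m$ in place of $\phi$, and $\phi_m\downarrow\phi$ pointwise. Hence $T_m\le M_\phi$. If $Y$ is bounded below, monotone convergence gives $T_m(Y)\uparrow M_\phi(Y)$.

By Lemma A.2, $R_\phi(w)$ is also the supremum over $\mathcal P_\le(\mu,\Sigma)$, so $R_{T_m}\le R_\phi$. By the same lemma, it is enough to consider vectors for which $g(w,X)$ is bounded below, so $R_\phi\le\sup_mR_{T_m}$. Therefore $R_\phi=\sup_mR_{T_m}$, which is convex by Proposition 2.2. □

**Remark 2.** Under one log-concave law, every quantile of a convex loss is convex in the decision, by Prékopa's (1973) theorem. Theorem 2.1 shows that the worst case over $\mathcal P(\mu,\Sigma)$ shares the resulting convexity of DRMs, although individual members of the set need not.

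For linear losses the theorem follows from $R_\phi=R_{\phi_*}$. The next result, proved in Appendix B, shows that this explanation extends to no nonconvex distortion.

**Proposition 2.3** (Failure of the envelope identity). *If $\phi\in\mathcal D_2$ is not convex, there are a piecewise linear convex function $f$ on $\mathbb R^3$ and a covariance matrix $\Sigma$ such that*

$$\sup_{X\in\mathcal P(0,\Sigma)}M_\phi(f(X))<\sup_{X\in\mathcal P(0,\Sigma)}M_{\phi_*}(f(X)).$$

The block replacements above need not preserve symmetry. This obstruction cannot be removed.

**Theorem 2.2** (Convexity of the worst-case DRM under $\mathcal P_S(\mu,\Sigma)$). *Let $\phi\in\mathcal D_2$. The function $R^S_\phi$ is convex for every convex loss and every $(\mu,\Sigma)$ if and only if $\phi$ is convex. If $\phi$ is not convex, there is a counterexample with $d=1$, $n=3$, a diagonal matrix $\Sigma\succ0$, and a loss that is the maximum of six affine functions.*

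The proof is in Appendix B. It constructs a loss whose worst case has an isolated atom at ranks where $\phi$ exceeds its envelope. After a small change of the decision in either direction, symmetry forces this atom to split, and the risk falls.

### 2.3. Some corollaries: moment uncertainty and portfolios

A supremum of convex functions is convex, which gives the first corollary.

**Corollary 2.1** (Parametric ambiguity). *Let $\phi\in\mathcal D_2$, let $g$ be a convex loss, and let $\mathscr S$ be any nonempty set of mean–covariance pairs, for example a box. Then*

$$w\mapsto\sup_{(\mu,\Sigma)\in\mathscr S}\ \sup_{X\in\mathcal P(\mu,\Sigma)}M_\phi(g(w,X))$$

*is convex.*

The portfolio loss $w^\top x$ is not jointly convex, but Theorem 2.1 covers it and its convex transforms.

**Corollary 2.2** (Portfolios). *Let $\phi\in\mathcal D_2$. Let $\ell:\mathbb R^n\times\mathbb R\to\mathbb R$ be jointly convex and uniformly Lipschitz in its second argument. Then $w\mapsto\sup_{X\in\mathcal P(\mu,\Sigma)}M_\phi(\ell(w,w^\top X))$ is convex.*

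**Proof.** Put $H(w,m,\sigma)=\sup_{Z\in\mathcal P(0,1)}M_\phi(\ell(w,m+\sigma Z))$. The perspective $\tau\ell(w/\tau,(m+z)/\tau)$ is jointly convex in $(\tau,w,m,z)$ for $\tau>0$. By Theorem 2.1 and positive homogeneity, $P(\tau,w,m)=\tau H(w/\tau,m/\tau,1/\tau)$ is convex. Hence so is $H(w,m,\sigma)=\sigma P(1/\sigma,w/\sigma,m/\sigma)$ for $\sigma>0$.

The Lipschitz condition extends this to $\sigma=0$, and $H$ is nondecreasing in $\sigma$ by Lemma A.2. The laws of $w^\top X$ are exactly those with mean $w^\top\mu$ and variance $w^\top\Sigma w$ (Popescu, 2007). The function in question is therefore $H(w,w^\top\mu,\sqrt{w^\top\Sigma w})$, which is convex. □

## 3. Applications and numerical illustrations

### 3.1. Computation

A *normalized instance* of (1) consists of the following rational data:

- a nonempty polytope $\mathcal W\subseteq[-1,1]^d$, given by linear inequalities;
- a loss $g(w,x)=\max_{i\le N}(a_i^\top x+c_i^\top w+b_i)$ with $|a_i|,|c_i|\le1$;
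- the mean $\mu=0$ and a covariance matrix $\Sigma\succ0$ with $\operatorname{tr}\Sigma\le1$.

The normalization fixes the unit in which errors are measured. The numbers $d,n,N$ are part of the input.

**Theorem 3.1** (Complexity of the robust problem). *Fix $\phi\in\mathcal D_2$ and consider normalized instances.*

*(i) For every fixed $\delta>0$ there is a randomized polynomial-time algorithm that, with probability at least $2/3$, finds a $\delta$-optimal decision for $\inf_{\mathcal W}R_\phi$ and computes this value within $\delta$.*

*(ii) If $\phi$ is convex, the same holds for $\inf_{\mathcal W}R^S_\phi$.*

*(iii) If $\phi$ is not convex, there is $\delta_\phi>0$ such that computing $\inf_{\mathcal W}R^S_\phi$ within $\delta_\phi$ is NP-hard, even for diagonal $\Sigma$.*

The proof is in Appendix C. The degree of the polynomial may depend on $\phi$ and $\delta$.

### 3.2. Lead times and inventories

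**Example 3.1** (Several suppliers). Supplier $i$ has a random lead time $X_i$ and needs a further time $\tau_i(w_i)$ to produce the share $w_i$ of an order, where $\tau_i$ is finite and convex. If every supplier takes part, the order is complete at time

$$g(w,X)=\max_i\{X_i+\tau_i(w_i)\}.$$

Take the criterion of Shao & Zhang (2023), a mixture of the mean and GlueVaR, with box uncertainty in the moments and no support constraint. By Corollary 2.1, choosing $w$ from a convex set is a convex problem.

**Example 3.2** (Order-up-to policies). Let $c(y)=hy_++p(-y)_+$ with $h,p>0$. For distortions $\phi_t\in\mathcal D_2$, consider the finite-horizon recursion with zero terminal value

$$H_t(y)=\sup_{D\in\mathcal P(\mu_t,\sigma_t^2)}M_{\phi_t}\big(c(y-D)+V_{t+1}(y-D)\big),\qquad V_t(s)=\inf_{y\ge s}H_t(y).$$

By Theorem 2.1 and backward induction, $H_t$ and $V_t$ are convex, Lipschitz and nonnegative. Lemma A.2 gives $H_t(y)\ge c(y-\mu_t)$, so $H_t$ has a minimizer. Ordering up to that minimizer is optimal, whether or not the distortions are convex.

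### 3.3. A short numerical example

Let $g(w,x)=|x-w|$, $\mu=0$, $\Sigma=1$, and $\phi(u)=1_{\{u>1-\varepsilon\}}$ with $0<\varepsilon<1/2$. The two-sided Chebyshev bound (see Xie & Ahmed, 2018b) gives

$$R_\phi(w)=\begin{cases}\sqrt{(1+w^2)/\varepsilon},&w^2\le\varepsilon/(1-\varepsilon),\\ |w|+\sqrt{(1-\varepsilon)/\varepsilon},&\text{otherwise.}\end{cases}$$

Under symmetry,

$$R^S_\phi(w)=\max\{\varepsilon^{-1/2}-|w|,\ (2\varepsilon)^{-1/2}+|w|\}.$$

Indeed, for $t>|w|$, the average of $1_{\{|x-w|\ge t\}}$ and $1_{\{|x+w|\ge t\}}$ is at most $x^2\max\{(t+|w|)^{-2},\tfrac12(t-|w|)^{-2}\}$. This gives the upper bound. It is attained by a symmetrical law on $\{0,\pm\varepsilon^{-1/2}\}$ or on $\{0,\pm(2\varepsilon)^{-1/2}\}$.

**Table 1.** Worst-case 95% VaR of the mismatch between $X$ and $w$.

| $w$ | $0$ | $\pm0.3$ | $\pm0.655$ | $\pm1$ |
|---|---|---|---|---|
| Two moments | 4.472 | 4.659 | 5.014 | 5.359 |
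| Two moments and symmetry | 4.472 | 4.172 | 3.817 | 4.162 |

The decision $w=0$ is the global minimizer without symmetry and a strict local maximizer with it.

## 4. Conclusions

Mean–covariance ambiguity makes the worst-case DRM of a jointly convex loss convex for every distortion in $\mathcal D_2$, including cases in which the envelope identity fails. Adding symmetry destroys this property for every nonconvex distortion in the class, and makes approximate optimization NP-hard. The approximation scheme given here establishes polynomial complexity but is not designed for speed. Faster algorithms, and the effect of other shape information such as unimodality, are left open.

## Appendix A. Some preliminaries

**Lemma A.1.** *Every sequence $X_k$ with bounded second moments has a subsequence converging in law to some $X$. Along it, $\mathbb EX_k\to\mathbb EX$, and $\mathbb E[X^\top AX]\le\liminf\mathbb E[X_k^\top AX_k]$ for all $A\succeq0$. If also $w_k\to w\in\mathcal O$, $t_k\to t$ and $\mathbb P(g(w_k,X_k)\ge t_k)\ge p$, then $\mathbb P(g(w,X)\ge t)\ge p$.*

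**Proof.** The sequence is tight and uniformly integrable. The quadratic inequality is Fatou's lemma. The last assertion is the portmanteau theorem for the closed set $\{(w,x,t):g(w,x)\ge t\}$. □

**Lemma A.2.** *Let $\phi\in\mathcal D_2$, let $f:\mathbb R^n\to\mathbb R$ be convex, and let $X\in\mathcal P_\le(\mu,\Sigma)$. There are $X_\eta\in\mathcal P(\mu,\Sigma)$, with each $f(X_\eta)$ bounded below, such that $\liminf_{\eta\downarrow0}M_\phi(f(X_\eta))\ge M_\phi(f(X))$.*

**Proof.** Let $U$ be a rank of $Y=f(X)$, let $\eta<1/2$, and put $B=\{U\le\eta\}$. Define $\bar X=X$ off $B$ and $\bar X=\mathbb E[X\mid B]$ on $B$. Then $\operatorname{Cov}\bar X\preceq\Sigma$. With an independent vector $\epsilon$ of independent fair signs, set

$$X_\eta=\bar X+\eta^{-1/2}1_B\,(\Sigma-\operatorname{Cov}\bar X)^{1/2}\epsilon\ \in\mathcal P(\mu,\Sigma).$$

On $B$ we have $|X_\eta-\mu|=O(\eta^{-1/2})$. Since $f$ has an affine minorant, $f(X_\eta)\ge-C\eta^{-1/2}$ there, with $C$ independent of $\eta$. Off $B$ we have $f(X_\eta)=Y\ge q_Y(\eta)$.

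For $y\ge q_Y(\eta)$, it follows that $F_{f(X_\eta)}(y)\le F_Y(y)$. For $y<q_Y(\eta)$, we have $F_{f(X_\eta)}(y)\le\eta1_{\{y\ge-C\eta^{-1/2}\}}$. Therefore

$$M_\phi(f(X_\eta))\ge M_\phi(Y)-\phi(\eta)\big(|q_Y(1/2)|+C\eta^{-1/2}\big),$$

and the error tends to zero by (3). □

## Appendix B. Proofs of Proposition 2.3 and Theorem 2.2

### B1. A test loss

Let $\phi\in\mathcal D_2$ be nonconvex, and put

$$\gamma=\phi_*',\qquad \mathcal N=\{u\in(0,1):\phi(u-)>\phi_*(u)\}.$$

The function $\phi(u-)$ is lower semicontinuous and $\phi_*$ is continuous. Hence $\mathcal N$ is open, and $\phi-\phi_*$ is bounded away from zero on its compact subsets. The set is nonempty, since otherwise $\phi=\phi_*$.

On each component of $\mathcal N$ the envelope is affine, since otherwise a short chord would give a larger convex minorant. Its slope there is positive. Indeed, $\phi(u)>0$ on $\mathcal N$, and $v\mapsto\phi(u)(v-u)_+/(1-u)$ is a convex minorant of $\phi$.

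Fix an interval $(a,b)\subseteq\mathcal N$, and let $\gamma_0>0$ be the value of $\gamma$ on it. Let $\kappa(u)$ equal $1,2,3$ on $[0,a)$, $[a,b)$, $[b,1)$, respectively. Define

$$v_i=4i^2\int_{\{\kappa=i\}}\gamma^2\,du,\qquad K=\int_0^1\kappa\gamma(2\gamma-\gamma_0)\,du .$$

For $w\in\mathbb R^m$ and $x=(x_1,z,x_3)\in\mathbb R\times\mathbb R^m\times\mathbb R$, the test loss and covariance are

$$g(w,x)=\max\{|x_1|-\gamma_0,\ \|z-w\|_\infty-2\gamma_0,\ |x_3|-3\gamma_0\},\qquad \Sigma_m=\operatorname{diag}\Big(v_1,\frac{v_2}{m}I_m,v_3\Big).\tag{B.1}$$

**Lemma B.1.** *Let $L_1,L_2,L_3\ge0$ satisfy $\mathbb EL_i^2\le v_i+\theta$, where $\theta\ge0$. Let $U$ be a rank of $Y=\max_i(L_i-i\gamma_0)$. Then $\mathbb E[\gamma(U)Y]\le K+\theta$.*

*Along any sequence with $\theta\to0$ and $\mathbb E[\gamma(U)Y]\to K$, the following hold for every $r\in(0,\gamma_0)$:*

*(a) $\mathbb EL_i^2\to v_i$;*

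*(b) $F_Y(2\gamma_0-r)\to a$ and $F_Y(2\gamma_0+r)\to b$;*

*(c) $\mathbb P\big(|Y-2\gamma_0|\le r,\ \max(L_1,L_3)\ge\gamma_0\big)\to0$.*

**Proof.** Let $J$ be the first index attaining the maximum, and write $\Gamma=\gamma(U)$ and $\kappa=\kappa(U)$. Completing the square gives

$$K-\mathbb E[\Gamma Y]=\sum_i\frac{v_i-\mathbb EL_i^2}{4i}+\sum_i\frac{\mathbb E\big(L_i-2i\Gamma1_{\{J=i\}}\big)^2}{4i}+\mathbb E\big[(\kappa-J)\Gamma(\Gamma-\gamma_0)\big].$$

The last integrand is nonnegative, because $\Gamma>\gamma_0$ forces $\kappa=3$ and $\Gamma<\gamma_0$ forces $\kappa=1$. This proves the inequality. Along the stated sequence every term tends to zero, which proves (a).

The second sum and (a) give $\mathbb E[\Gamma^2;J=i]\to\mathbb E[\Gamma^2;\kappa=i]$. Since the law of $\Gamma\in L^2$ is fixed, the last term gives $\mathbb P(J\ne\kappa,\ \Gamma\notin\{0,\gamma_0\})\to0$. Subtracting the contribution of $\{\Gamma\ne\gamma_0\}$ yields

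$$\mathbb P(J=i,\Gamma=\gamma_0)\to\mathbb P(\kappa=i,\Gamma=\gamma_0).$$

Also $Y-J(2\Gamma-\gamma_0)\to0$ in probability. Outside events of vanishing probability, $J(2\Gamma-\gamma_0)$ is at most $\gamma_0$, equal to $2\gamma_0$, or at least $3\gamma_0$. These cases have limiting probabilities $a$, $b-a$ and $1-b$, which proves (b). In the middle case $J=2$, and $L_i1_{\{J=2\}}\to0$ in $L^2$ for $i=1,3$. This proves (c). □

**Proof of Proposition 2.3.** Choose $[a,b]\subset\mathcal N$, $m=1$, $\Sigma=\Sigma_1$ and $f=g(0,\cdot)$. For uniform $U$, let coordinate $\kappa(U)$ of $X$ be $\pm2\kappa(U)\gamma(U)$, with a fair sign, and let the other coordinates vanish. Then $X\in\mathcal P(0,\Sigma)$ and $f(X)\ge\kappa(U)(2\gamma(U)-\gamma_0)$. The right side is nondecreasing in $U$, so $M_{\phi_*}(f(X))\ge K$. By Lemma B.1, the worst case for $\phi_*$ equals $K$.

Suppose $M_\phi(f(X))\to K$ along a sequence in $\mathcal P(0,\Sigma)$. Then the integral in (4) tends to zero. But Lemma B.1(b) gives $F_{f(X)}(y)\to a\in\mathcal N$ for every $y\in(\gamma_0,2\gamma_0)$. By Fatou's lemma the integral has a positive lower limit, a contradiction. □

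### B2. The test loss under symmetry

From now on, $(a,b)$ is an entire component of $\mathcal N$.

**Lemma B.2.** *For every $\delta>0$ there is $\eta>0$, independent of $m$, with the following property. If $\Sigma\succeq\Sigma_m$ and $|w_j|\le\eta$ for at least $(1-\eta)m$ indices $j$, then $R^S_\phi(w)\ge K-\delta$ for the loss (B.1) and moments $(0,\Sigma)$.*

**Proof.** Let $\eta<1/2$ and $\rho=1-\eta$, and let $D$ be the set of those indices. With probability $1-\eta/2$, draw $V$ uniformly from $(\eta,1)$ and $j$ uniformly from $D$. Place $\pm2\rho\kappa(V)\gamma(V)$, with a fair sign, in coordinate $x_1$, $z_j$ or $x_3$ according as $\kappa(V)$ is $1$, $2$ or $3$. Set the other coordinates to zero.

This contributes a diagonal second-moment matrix $\preceq\Sigma_m$. With the remaining probability $\eta/2$, draw a centered Gaussian vector that supplies the missing covariance. The result is $X\in\mathcal P_S(0,\Sigma)$. Put $Y=g(w,X)$, so that $Y\ge-\gamma_0$.

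The function $y(u)=\kappa(u)(2\rho\gamma(u)-\gamma_0)$ is nondecreasing, and it is constant on each component of $\mathcal N$. Hence the distribution function $F_0$ of $y(U)$, for uniform $U$, takes no value in $\mathcal N$. In the first branch of the construction $Y\ge y(V)-\eta$, so

$$F_Y(t-\eta)\le\frac\eta2+\Big(1-\frac\eta2\Big)\frac{(F_0(t)-\eta)_+}{1-\eta}.$$

If $\eta<F_0(t)<1$, the right side is strictly below $F_0(t)$. Thus

$$\phi(F_Y(t-\eta))\le\phi(F_0(t)-)=\phi_*(F_0(t)).$$

The same bound is trivial if $F_0(t)=1$. If $F_0(t)\le\eta$, then $t\le y(1/2)\le6\gamma(1/2)$ and $F_Y(t-\eta)\le\eta1_{\{t\ge-\gamma_0\}}$. Integrating,

$$M_\phi(Y)\ge\int_0^1\gamma y\,du-\eta-\phi(\eta)\big(\gamma_0+6\gamma(1/2)\big).$$

The right side does not depend on $m$ and tends to $K$ as $\eta\downarrow0$. □

**Lemma B.3.** *There is a rational $s\in(0,1)$ with the following property. For every $m$, every $w\in\{-s,s\}^m$, and every $X=(X_1,Z,X_3)$ that is symmetrical about zero and satisfies*

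$$\mathbb EX_1^2\le v_1+s^2,\qquad\mathbb E|Z|^2\le v_2+s^2,\qquad\mathbb EX_3^2\le v_3+s^2,$$

*we have $M_\phi(g(w,X))\le K-s^2$.*

**Proof.** Suppose there are counterexamples along a sequence $s\downarrow0$, with $m$ allowed to vary. Put $L_1=|X_1|$, $L_2=\|Z-w\|_\infty$, $L_3=|X_3|$ and $Y=g(w,X)$.

Let $r_1\ge r_2$ be the two largest values among the $|Z_j|$, with $r_2=0$ if $m=1$. Let $G=\{r_1\ge r_2+2s\}$. On $G$,

$$\{\|Z-w\|_\infty,\ \|-Z-w\|_\infty\}=\{r_1-s,\ r_1+s\},\tag{B.2}$$

so the average of the two squares is at most $|Z|^2+s^2$. Off $G$, both norms are at most $r_1+s$, and

$$\tfrac54(r_1+s)^2\le r_1^2+(r_1-2s)_+^2+12s^2\le|Z|^2+12s^2 .$$

The first inequality is immediate for $r_1\le2s$. For $r_1\ge2s$ it follows from $-\frac34r_1^2+\frac{13}2r_1s-\frac{11}4s^2\le\frac{34}3s^2$. Since $G$ is invariant under $Z\mapsto-Z$, symmetry gives

$$\mathbb EL_2^2+\tfrac14\mathbb E[L_2^2;G^c]\le v_2+13s^2.\tag{B.3}$$

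Apply Lemma B.1 with $\theta=13s^2$. Since $M_\phi(Y)>K-s^2$, identity (4) shows that $\mathbb E[\gamma(U)Y]\to K$ and

$$\int(\phi-\phi_*)(F_Y(y))\,dy\le14s^2.\tag{B.4}$$

Thus (a)–(c) hold. By (a) and (B.3), $\mathbb E[L_2^2;G^c]\to0$.

Put $a'=a+(b-a)/8$, $b'=b-(b-a)/8$ and $Q=[q_Y(a'),q_Y(b')]$. Then $\mathbb P(Y\in Q)\ge\frac34(b-a)$. Since $\phi-\phi_*$ is bounded away from zero on $[a',b']$, (B.4) shows that $Q$ has length $O(s^2)$, which is eventually less than $2s$. By (b), both endpoints of $Q$ tend to $2\gamma_0$. Also by (b), the interval $H=(\frac32\gamma_0,\frac52\gamma_0]$ satisfies $\mathbb P(Y\in H)\to b-a$.

On $\{Y\in Q\}$, outside an event of vanishing probability, (c) gives $L_1,L_3<\gamma_0$. There $Y=L_2-2\gamma_0$ and $L_2\ge3\gamma_0$. After removing another event of vanishing probability, $G$ holds as well. By (B.2),

$$g(w,-X)=Y\pm2s\in H\setminus Q$$

on what remains. Since $g(w,-X)$ has the law of $Y$,

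$$\mathbb P(Y\in H)\ge2\,\mathbb P(Y\in Q)-o(1)\ge\tfrac32(b-a)-o(1).$$

This contradicts $\mathbb P(Y\in H)\to b-a$. □

**Proof of Theorem 2.2.** If $\phi$ is convex, then $M_\phi$ is convex and monotone, so $R_\phi^S$ is a supremum of convex functions.

Otherwise take $s$ from Lemma B.3 and rational numbers $v_i'\in(v_i,v_i+s^2]$. Use (B.1) with $m=1$ and $\Sigma=\operatorname{diag}(v_1',v_2',v_3')$. Lemma B.2 gives $R^S_\phi(0)\ge K$, whereas Lemma B.3 gives $R^S_\phi(\pm s)\le K-s^2$. □

## Appendix C. Proof of Theorem 3.1

In a normalized instance, $\mathbb E(g(w,X)-g(w,0))^2\le1$ for all $X\in\mathcal P_\le(0,\Sigma)$. By Lemma A.2, we may use this larger set when computing $R_\phi$.

### C1. Reduction to a piecewise linear distortion

**Lemma C.1.** *For every $\phi\in\mathcal D_2$ and $\delta>0$ there is a continuous piecewise linear distortion $\psi$ with rational data such that $|R_\phi-R_\psi|\le\delta$ on all normalized instances. If $\phi$ is convex, there is a convex $\psi$ of this kind with $|R^S_\phi-R^S_\psi|\le\delta$.*

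**Proof.** Fix $w$ and subtract $g(w,0)$, so that $Y=g(w,X)$ satisfies $\mathbb EY^2\le1$. For absolutely continuous distortions,

$$|M_\phi(Y)-M_\psi(Y)|\le\|\phi'-\psi'\|_2.$$

This proves the second assertion. It also allows the data of a piecewise linear $\psi$ to be rounded to rational numbers.

For the first assertion, take $\zeta<1/2$, and replace $\phi$ by $0$ on $[0,\zeta]$ and by $1$ on $[1-\zeta,1]$. The first change alters $M_\phi(Y)$ by at most

$$\int_0^\zeta\big(q_Y(1/2)-q_Y(u)\big)\phi^{*\prime}(u)\,du\le3\,\|\phi^{*\prime}1_{[0,\zeta]}\|_2 .$$

Likewise, the second alters it by at most $3\|\phi_*'1_{[1-\zeta,1]}\|_2$. Both bounds vanish as $\zeta\downarrow0$, so we may assume that $\phi$ has this truncated form.

Let $\eta<1/2$, $\theta=\eta\zeta/4$, and let $k\ge2/\theta$ be an integer. Extend $\phi$ by zero to negative arguments, and interpolate the values $\psi(j/k)=\phi((j-1)/k)$ linearly. Then

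$$\phi(u-\theta)\le\psi(u)\le\phi(u),$$

and so $R_\phi\le R_\psi$.

For the reverse comparison, let $U$ be a rank of $Y$, and let $X'$ have the law of $X$ given $U>\eta$. Its mean $m'$ satisfies $|m'|\le2\sqrt\eta$, and

$$X''=\sqrt{1-\eta}\,(X'-m')\in\mathcal P_\le(0,\Sigma).$$

We have $|X''-X'|\le|m'|+\eta|X'-m'|$ and $\mathbb E|X'-m'|^2\le2$. By Chebyshev's inequality, $|X''-X'|\le\tau:=2\sqrt\eta+\sqrt{8\eta/\zeta}$ outside an event of probability at most $\theta$. Hence $Y''=g(w,X'')$ satisfies

$$F_{Y''}(y-\tau)\le\frac{(F_Y(y)-\eta)_+}{1-\eta}+\theta .$$

If $F_Y(y)\le\eta$, the right side is at most $\zeta$. If $\eta<F_Y(y)<1-\zeta/2$, it is at most $F_Y(y)-\theta$. If $F_Y(y)\ge1-\zeta/2$, then $\psi(F_Y(y))=1$. In all cases $\phi(F_{Y''}(y-\tau))\le\psi(F_Y(y))$. Therefore $R_\psi\le R_\phi+\tau$, and $\tau\to0$ as $\eta\downarrow0$. □

### C2. Proof of (i) and (ii)

Fix $\psi$ as in Lemma C.1. Let its breakpoints be $0=u_0<\dots<u_k=1$ and its slopes $\lambda_1,\dots,\lambda_k$. Put $\pi_j=u_j-u_{j-1}$ and $\Lambda=\max_j\lambda_j$.

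*Evaluation.* For $-\infty=t_0<t_1\le\dots\le t_{k-1}<t_k=\infty$, define the concave nondecreasing functions

$$h_j(y)=\lambda_j\min(y,t_j)-(\Lambda-\lambda_j)(t_{j-1}-y)_+ .$$

We claim that

$$M_\psi(Y)=\max_t\ \max_J\ \mathbb E\,h_J(Y),\tag{C.1}$$

where $J$ ranges over random labels with $\mathbb P(J=j)=\pi_j$. To see this, let $Y'$ be the projection of $Y$ onto $[t_{J-1},t_J]$. Since $\psi$ is $\Lambda$-Lipschitz,

$$\mathbb Eh_J(Y)=M_\psi(Y')-\Lambda\mathbb E(Y'-Y)_+\le M_\psi(Y).$$

Equality holds when $t_j=q_Y(u_j)$ and $J$ labels the interval containing the rank of $Y$. For $Y=g(w,X)$, these $t_j$ lie within a distance of $g(w,0)$ that depends only on $\psi$.

Fix $w$ and $t$, and let $\ell_i$ be the affine pieces of $g(w,\cdot)$. The supremum of $\mathbb Eh_J(g(w,X))$ over $X$ and $J$ is the value of the semidefinite program

$$\begin{aligned}\max\quad&\sum_{i,j}p_{ij}\,h_j\big(\ell_i(m_{ij}/p_{ij})\big)\\ \text{s.t.}\quad&\begin{pmatrix}p_{ij}&m_{ij}^\top\\ m_{ij}&S_{ij}\end{pmatrix}\succeq0,\quad\sum_ip_{ij}=\pi_j,\quad\sum_{i,j}m_{ij}=0,\quad\sum_{i,j}S_{ij}\preceq\Sigma .\end{aligned}\tag{C.2}$$

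Each objective term is a minimum of at most three linear functions of $(p_{ij},m_{ij})$, and is zero if $p_{ij}=0$. For one inequality, take the moments of $X$ on the cells determined by $J$ and the active piece, and apply Jensen's inequality. For the other, put mass $p_{ij}$ at $m_{ij}/p_{ij}$ with label $j$.

The feasible set is bounded. Within its affine hull, it contains a ball around the point $p_{ij}=\pi_j/N$, $m_{ij}=0$, $S_{ij}=\Sigma/(2Nk)$ whose radius has polynomial encoding length. The ellipsoid method therefore computes the value to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$ (Grötschel et al., 1988).

The objective is $\Lambda$-Lipschitz in $t$ for the maximum norm. A grid of $O(\eta^{-(k-1)})$ vectors $t$ thus evaluates $R_\psi(w)$ within $\eta$, in time polynomial in the input length and $1/\eta$.

The same method evaluates $R^S_\psi$. The covariance may again be relaxed to $\preceq\Sigma$, since independent symmetrical noise can supply any missing covariance with arbitrarily small $L^1$ norm. Write $X=\pm Z$ with a fair sign, and use cells $(i,j,i',j')$ that record the piece and label at both $Z$ and $-Z$. The cell objective is

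$$\tfrac12\big[h_j(\ell_i(Z))+h_{j'}(\ell_{i'}(-Z))\big].$$

The average of the two label distributions must equal $\pi$, and the mean constraint is dropped. The rest of the argument is unchanged.

*Optimization.* In case (i), let $f=R_\psi$, which is convex by Theorem 2.1. In case (ii), let $f=R^S_\psi$, which is convex because $\psi$ is. In both cases $f$ is $1$-Lipschitz on $\mathbb R^d$.

We use the standard smoothing method for minimization from function values (Nemirovski & Yudin, 1983). Let $V$ be uniform on $[-1,1]^d$ and put $f_h(w)=\mathbb Ef(w+hV)$. Then $f_h$ is convex, $|f_h-f|\le h\sqrt d$, and

$$\partial_if_h(w)=\mathbb E\big[f(w+hV^{i,+})-f(w+hV^{i,-})\big]/(2h),$$

where $V^{i,\pm}$ is $V$ with its $i$th coordinate set to $\pm1$. Evaluations with error $\eta\le h$ give a gradient estimate of norm at most $2\sqrt d$ and bias at most $\sqrt d\,\eta/h$.

Since $\mathcal W$ has diameter at most $2\sqrt d$, the average $\bar w$ of $M$ projected stochastic gradient iterates, with step size $M^{-1/2}$, satisfies

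$$\mathbb Ef(\bar w)-\min_{\mathcal W}f\le\frac{4d}{\sqrt M}+\frac{2d\eta}h+2h\sqrt d .$$

For $\delta\le1$, the choices $h=\delta/\sqrt d$, $\eta=\delta h/d$ and $M=\lceil d^2/\delta^2\rceil$ make this at most $8\delta$. Polynomially many bits suffice for the sampling and the projections. Markov's inequality, one further evaluation at $\bar w$, and a rescaling of $\delta$ prove (i) and (ii). □

### C3. Proof of (iii)

We use the Label Cover theorem (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\chi_e:[q]\to[q]$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\chi_e$ sends the label of $u$ to the label of $v$. For every $\beta>0$ there is a constant $q$ for which it is NP-hard to distinguish the following cases:

- some labeling satisfies every edge;
- no labeling satisfies more than a fraction $\beta$ of the edges.

Take $s$ and $v_i'$ as in the proof of Theorem 2.2. Take $\eta$ from Lemma B.2 with $\delta=s^2/4$, and put $\beta=\eta^3$. All these constants depend only on $\phi$.

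Let $\mathcal W$ be the polytope of families $p=(p_v)$ of probability vectors on $[q]$ such that $\chi_e$ maps $p_u$ to $p_v$ for every edge $e=(u,v)$. If it is empty, which linear programming detects, the instance is not satisfiable. Otherwise introduce one coordinate for each edge $e=(u,v)$ and each sign vector $\epsilon\in\{-1,1\}^q$:

$$w_{e,\epsilon}(p)=s\sum_{j=1}^q\epsilon_j\,p_v(j).$$

Let $m$ be the number of these coordinates. Use the loss $g(w(p),x)$ from (B.1), with covariance $\operatorname{diag}(v_1',(v_2'/m)I_m,v_3')$.

A labeling that satisfies every edge gives $p\in\mathcal W$ with $w(p)\in\{-s,s\}^m$. By Lemma B.3, the optimal value is then at most $K-s^2$.

In the second case, fix any $p\in\mathcal W$ and label the vertices independently according to $p$. Edge $(u,v)$ is satisfied with probability $|p_v|^2$. The average of $|p_v|^2$ over the edges is therefore at most $\beta$. Averaging over the signs gives

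$$\frac1m\sum_{e,\epsilon}w_{e,\epsilon}(p)^2\le s^2\beta\le\eta^3 .$$

At most $\eta m$ coordinates exceed $\eta$ in absolute value. By Lemma B.2, the optimal value is at least $K-s^2/4$.

Finally, replace $\gamma_0$ in (B.1) by a rational number within $s^2/24$. This changes the loss by at most $s^2/8$, so the two cases still differ by at least $s^2/2$. Dividing the loss and the random vector by a sufficiently large integer, depending only on $\phi$, makes the instance normalized. The remaining gap is a positive constant depending only on $\phi$, which proves (iii). □

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*(3), 501–555.

Cai, J., Li, J. Y.-M., & Mao, T. (2025). Distributionally robust optimization under distorted expectations. *Operations Research, 73*(2), 969–985.

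El Ghaoui, L., Oks, M., & Oustry, F. (2003). Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research, 51*(4), 543–556.

Gao, J., Li, J. Y.-M., Wang, Z., & Zhang, Y. (2026). Distributions or quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Hanasusanto, G. A., Roitch, V., Kuhn, D., & Wiesemann, W. (2017). Ambiguous joint chance constraints under mean and dispersion information. *Operations Research, 65*(3), 751–767.

Li, J. Y.-M. (2018). Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research, 66*(6), 1533–1541.

Li, Z., Peng, Y., Shao, H., & Teo, C.-P. (2026). The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.

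Liu, P., Zhang, Y., & Zuo, B. (2026). Robust distortion riskmetrics under symmetry, unimodality, and Wasserstein constraints. arXiv:2611.01003.

Marshall, A. W., & Olkin, I. (1960). Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics, 31*(4), 1001–1014.

Moriguti, S. (1953). A modification of Schwarz's inequality with applications to distributions. *Annals of Mathematical Statistics, 24*(1), 107–113.

Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Pesenti, S. M., Wang, Q., & Wang, R. (2025). Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming, 213*, 51–106.

Popescu, I. (2007). Robust mean-covariance solutions for stochastic optimization. *Operations Research, 55*(1), 98–112.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum, 34*, 335–343.

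Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*(3), 763–803.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM, 3*, 147–162.

Shao, H., & Zhang, Z. G. (2023). Distortion risk measure under parametric ambiguity. *European Journal of Operational Research, 311*, 1159–1172.

Shen, H., & Jiang, R. (2021). Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486.

Vandenberghe, L., Boyd, S., & Comanor, K. (2007). Generalized Chebyshev bounds via semidefinite programming. *SIAM Review, 49*(1), 52–64.

Xie, W., & Ahmed, S. (2018a). On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization, 28*(2), 1151–1182.

Xie, W., & Ahmed, S. (2018b). Distributionally robust chance constrained optimal power flow with renewables: A conic reformulation. *IEEE Transactions on Power Systems, 33*(2), 1860–1867.

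Zhao, M., Balakrishnan, N., Yin, C., & Shao, H. (2026). Extremal cases of distortion risk measures with partial information. arXiv:2404.13637.

Zymler, S., Kuhn, D., & Rustem, B. (2013). Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming, 137*, 167–198.
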